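# A Short Convergence Proof for EPISODE++ under Client Subsampling, Data Heterogeneity, and Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Crawshaw, Bao, and Liu (NeurIPS 2023), a high probability convergence guarantee for the federated algorithm EPISODE++ on relaxed smooth objectives. We give a proof of about three pages, in place of about twenty. One induction shows that every local direction stays close to the global gradient, whether or not the round is clipped. Concentration is then needed only twice: for a scalar martingale, and for a single vector that collects the noise of the entire run. The only results we quote are the classical inequalities of Hoeffding and Pinelis. Under the original hypotheses, the bound on the average gradient norm improves from $35\epsilon$ to $\epsilon$, and the failure probability from $15\delta$ to $3\delta$.

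**Table 1:** The two proofs of Theorem 1. Both also use one union bound to limit the age of the control variates.

| | Original proof [4] | This paper |
|---|---|---|
| Supporting results proved | 7 | 4 |
| Supporting lemmas quoted | 6 | 2 |
| Control of local updates | nested inductions, first round separate | one induction |
| Concentration for first-order terms | three martingales | one martingale |
| Concentration for second-order terms | three bounds per round | one bound for the whole run |
| Guarantee | $35\epsilon$ with probability $1-15\delta$ | $\epsilon$ with probability $1-3\delta$ |

## 1 Introduction

In Federated Learning (FL), clients hold different data, and only some of them take part in any given round. A further difficulty arises for models such as recurrent networks, whose curvature can grow with the gradient norm [12]. Crawshaw, Bao, and Liu [4] designed EPISODE++ for this setting. Their main theorem states that it reaches an approximate stationary point with high probability, with a speedup linear in the number of sampled clients.

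Their proof is long. It controls the local updates by nested inductions, splits the descent inequality into four sums, and expands these into separate errors from noise, sampling, drift, and stale information. We show that most of this separation is unnecessary.

This paper makes the following contributions.

- We give a short proof of [4, Theorem 1], with no change to the algorithm, the assumptions, or the admissible parameters. Table 1 compares the two arguments.
- The same proof gives better constants and allows any clipping threshold of at least $\max\{72\sigma,2\epsilon\}$ (Theorem 2).
- The proof avoids three steps of the original argument that appear to need further justification (Section 4.3).

The lower bound for clipped minibatch SGD in [4] is a separate result, which we do not revisit.

## 2 Related Work

**Federated Learning under Relaxed Smoothness.** Relaxed smoothness originates in [12]. Our Lemma 2 is a variant of the local estimates in [11]. EPISODE [3] introduced the idea of making one clipping decision per round, and EPISODE++ [4] combines it with the control variates of SCAFFOLD [8]. Demidovich et al. [5] treat partial participation for different algorithms, based on reshuffling. We know of no proof of the EPISODE++ theorem other than the original. From it we keep the event that no control variate is too old, the idea of bounding new steps by earlier ones, and the closing inequality $a^2\ge 2\epsilon a-\epsilon^2$.

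**Stale Gradients.** Bounding the error of a stale gradient by the length of the recent trajectory is standard for incremental aggregated gradient methods [6]. Zhu, Heath, and Mitra [13] combine this idea with a bounded staleness event and a Lyapunov function in a short analysis of SAG and SAGA. Their setting is smooth and has no gradient noise, local steps, or clipping. We use the same trajectory bound, and close it with the triangle inequality in $\mathbb R^R$.

**High Probability Analysis.** Absorbing the variance of a martingale into the descent term is a known technique, used for example in [9, 4]. The symmetry between a sample and its complement is familiar in sampling without replacement; see [1] for sharper bounds. Treating a family of sums as one Hilbert space martingale is also a standard device. Here it handles the noise that SAGA-type [2] control variates reuse across rounds.

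## 3 Problem Setup

Client $i\in[N]$ has the objective $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x;\xi)]$ on $\mathbb R^d$, and $f=\frac1N\sum_{i=1}^N f_i$. For $L_0>0$ and $L_1\ge0$, we call a twice differentiable function $\phi$ *$(L_0,L_1)$-smooth* when $\|\nabla^2\phi\|\le L_0+L_1\|\nabla\phi\|$ everywhere. The assumptions are those of [4].

**Assumption 1.** *For constants $\Delta>0$, $\kappa,\sigma\ge0$ and $\rho\ge1$, and for all $i$ and $x$:*

1. *$f(\bar x_0)-\inf f\le\Delta$, where $\bar x_0$ is the starting point.*
2. *$f$ and $f_i$ are $(L_0,L_1)$-smooth.*
3. *$\|\nabla f_i(x)\|\le\kappa+\rho\|\nabla f(x)\|$.*
4. *The noise $\nabla F_i(x;\xi)-\nabla f_i(x)$, with $\xi\sim\mathcal D_i$, has mean zero and norm at most $\sigma$ almost surely.*

## 4 Algorithm and Convergence Analysis

### 4.1 Algorithm and Main Challenges

**Algorithm 1** EPISODE++ [4]

Set $G_0^i=\nabla F_i(\bar x_0;\tilde\xi_i)$ for every $i\in[N]$. In round $r=0,\dots,R-1$:

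1. Let $G_r=\frac1N\sum_{i=1}^N G_r^i$. The round is *unclipped* if $\|G_r\|\le\gamma/\eta$, and *clipped* otherwise.
2. Draw a uniformly random set $\mathcal S_r\subset[N]$ of size $S$.
3. Each $i\in\mathcal S_r$ starts at $x_{r,0}^i=\bar x_r$ and, for $k=0,\dots,I-1$, computes
$$
g_{r,k}^i=\nabla F_i(x_{r,k}^i;\xi_{r,k}^i)-G_r^i+G_r,\qquad
x_{r,k+1}^i=x_{r,k}^i-\begin{cases}\eta\, g_{r,k}^i&\text{if unclipped,}\\ \gamma\, g_{r,k}^i/\|g_{r,k}^i\|&\text{if clipped.}\end{cases}
$$
4. Set $G_{r+1}^i=\frac1I\sum_{k=0}^{I-1}\nabla F_i(x_{r,k}^i;\xi_{r,k}^i)$ for $i\in\mathcal S_r$, and $G_{r+1}^i=G_r^i$ for the other clients.
5. Set $\bar x_{r+1}=\frac1S\sum_{i\in\mathcal S_r}x_{r,I}^i$.

All data samples and client sets are drawn independently, and $0/\|0\|$ means $0$. As in the analysis in [4], a tie $\|G_r\|=\gamma/\eta$ counts as unclipped.

Two features complicate the analysis. First, a stale control variate $G_r^i$ is accurate only if recent steps were short, while unclipped steps are short only if the control variates are accurate. Second, the noise in $G_r^i$ is reused until client $i$ is sampled again, so the errors of different rounds are dependent.

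### 4.2 Convergence Result

Fix $\epsilon>0$ and $\delta\in(0,1)$. Following [4], put
$$K=\left\lceil\frac{\log(RN/\delta)}{\log(N/(N-S))}\right\rceil\quad\text{if }S<N,\qquad K=1\quad\text{if }S=N.$$
For a constant $C>0$, put $B=(e^C-1)/C$ and $A=1+e^C-B$. We only need that $A,B\ge1$.

**Theorem 1** ([4, Theorem 1]). *Under Assumption 1, suppose that $\epsilon\le\frac{AL_0}{16BL_1\rho}$ and $\frac\gamma\eta=72\sigma+\frac{AL_0}{BL_1\rho}$. Write*
$$\Gamma_1=AL_0+BL_1\kappa+4BL_1\rho\Big(2\sigma+\frac\gamma\eta\Big),\qquad \Gamma_2=64\Big(\kappa+5\rho\Big(2\sigma+\frac\gamma\eta\Big)\Big)^2\Big(\frac1S-\frac1N\Big).$$
*Suppose also that $R\ge\frac{8\Delta}{\epsilon^2\eta I}$ and*
$$\eta\le\min\left\{\frac1{90(K+1)\Gamma_1I},\ \frac{\epsilon}{32\Gamma_1I\big(74\sigma+\frac{AL_0}{BL_1\rho}\big)},\ \frac{S\epsilon^2}{216AL_0\sigma^2\log\frac1\delta},\ \frac{\Delta}{12\sigma^2\log\frac1\delta},\ \frac{\Delta}{\Gamma_2I\log\frac1\delta}\right\}.\tag{1}$$
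*Then, with probability at least $1-15\delta$, we have $\frac1R\sum_{r=0}^{R-1}\|\nabla f(\bar x_r)\|\le35\epsilon$.*

We prove a stronger statement, whose hypotheses list what the argument uses. Define
$$\tau=\frac\gamma\eta,\quad h=\eta I,\quad \ell=\log\frac1\delta,\quad \nu=\frac1S-\frac1N,\quad \Gamma=L_0+L_1\kappa+4L_1\rho\tau,\quad V=\frac{\sigma^2}{SI}+\nu\tau^2 .$$

**Theorem 2.** *Under Assumption 1, suppose that*

- (C1) $\tau\ge\max\{72\sigma,2\epsilon\}$,
- (C2) $(K+1)\Gamma h\le1/90$,
- (C3) $\Gamma h\tau\le\epsilon/32$,
- (C4) $L_0\eta\sigma^2\ell/S\le\epsilon^2/216$,
- (C5) $R\epsilon^2\ge\max\{8\Delta/h,\ 48V\ell\}$.

*Then, with probability at least $1-3\delta$, we have $\frac1R\sum_{r=0}^{R-1}\|\nabla f(\bar x_r)\|\le\epsilon$.*

Appendix A contains the complete proofs of both theorems.

### 4.3 Proof Sketch

Write $\nabla_r=\nabla f(\bar x_r)$, $a_r=\|\nabla_r\|$, and $M_r=\max\{\tau,a_r\}$. Let $\mathcal E$ be the event that $\mathcal S_{r-K}\cup\dots\cup\mathcal S_{r-1}=[N]$ whenever $K\le r<R$. By a union bound,
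$$\mathbb P(\mathcal E^c)\le RN(1-S/N)^K\le\delta.\tag{2}$$

The first simplification is to measure errors relative to $M_r$. This requires no prior bound on the gradient, so one estimate covers both kinds of round.

**Lemma 1.** *Assume (C1) and (C2). On $\mathcal E$, every local step has length at most $2\gamma$, and for all $r<R$, $j\in[N]$, $i\in\mathcal S_r$ and $k<I$,*
$$\|G_r^j-\nabla f_j(\bar x_r)\|\le\frac{M_r}{16},\qquad \|g_{r,k}^i-\nabla_r\|\le\frac{3M_r}{16}.\tag{3}$$
*Moreover, $M_r\le\frac{16}{15}\tau$ in unclipped rounds and $M_r\le\frac{16}{15}a_r$ in clipped rounds.*

In a clipped round, every direction $g_{r,k}^i$ therefore makes a small angle with $\nabla_r$. In an unclipped round, the average direction equals $\nabla_r$ up to a drift of size $\epsilon/8$ and one martingale difference.

The second simplification is to bound the second-order terms only in total. Each server step is controlled by the gradient, a noise vector $n_r$, and a small fraction of the preceding steps. The triangle inequality in $\mathbb R^R$ absorbs that fraction and leaves $\sum_r\|n_r\|^2$. This sum is the squared norm of the single vector $(n_0,\dots,n_{R-1})$. Once the client sets are fixed, that vector is a sum of martingale differences, one per oracle call, however often each call is reused.

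**Remark.** This route avoids three steps in the proof of [4, Lemma 12] that we could not justify as written. Equation numbers in this remark refer to [4].

- Bound (26) is proved for unclipped rounds, but is also applied to clipped ones.
- The stale terms in (38) receive the same bound as the fresh term, although the available distance bound is $K+1$ times larger.
- The noise terms in (39) are bounded with high probability for one round, and the bound is then used for all rounds at once.

Theorem 2 shows that the stated result is nevertheless correct.

## 5 Conclusion

The convergence of EPISODE++ follows from one invariant, one pathwise descent inequality, and two concentration bounds. The resulting guarantee contains the original one and permits a wider range of clipping thresholds. Like the original proof, ours relies on almost surely bounded noise.

## References

[1] R. Bardenet and O.-A. Maillard. Concentration inequalities for sampling without replacement. *Bernoulli*, 21(3):1361–1385, 2015.

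[2] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[3] M. Crawshaw, Y. Bao, and M. Liu. EPISODE: Episodic gradient clipping with periodic resampled corrections for federated learning with heterogeneous data. *ICLR*, 2023.

[4] M. Crawshaw, Y. Bao, and M. Liu. Federated learning with client subsampling, data heterogeneity, and unbounded smoothness: A new algorithm and lower bounds. *NeurIPS*, 2023.

[5] Y. Demidovich, P. Ostroukhov, G. Malinovsky, S. Horváth, M. Takáč, P. Richtárik, and E. Gorbunov. Methods with local steps and random reshuffling for generally smooth non-convex federated optimization. arXiv:2412.02781, 2024.

[6] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. *SIAM Journal on Optimization*, 27(2):1035–1048, 2017.

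[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[8] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[9] X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.

[10] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[11] B. Zhang, J. Jin, C. Fang, and L. Wang. Improved analysis of clipping algorithms for non-convex optimization. *NeurIPS*, 2020.

[12] J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

[13] F. Zhu, R. W. Heath Jr., and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

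## A Deferred Proofs

### A.1 Notation and Preliminaries

We assume (C1)–(C5) through Section A.5. We also assume $\delta<1/3$, since Theorem 2 is otherwise trivial. Sums over $r$ run from $0$ to $R-1$, and $\sum_{i,k}$ runs over $i\in\mathcal S_r$ and $0\le k<I$. Define
$$v_r=\frac{\bar x_r-\bar x_{r+1}}h,\qquad s_r=\|v_r\|,\qquad m_r=\begin{cases}a_r&\text{if round $r$ is unclipped,}\\ \tau&\text{if it is clipped,}\end{cases}\qquad P=\sum_r a_rm_r,$$
with $s_r=0$ for $r<0$. The quantity $P$ measures the total progress.

The sampling weights $c_r^i=\frac1S\mathbb 1_{i\in\mathcal S_r}-\frac1N$ satisfy
$$\sum_{i=1}^N|c_r^i|\le2,\qquad \sum_{i=1}^N(c_r^i)^2=\nu.$$

Let $w_r$ be the average noise of the $SI$ stochastic gradients drawn in round $r$. Let $\zeta_r^i$ be the average noise of the stochastic gradients that form $G_r^i$. There are $I$ of these, or just one if client $i$ has not been sampled before round $r$. The sampling error and the total noise are
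$$u_r=\sum_{i=1}^Nc_r^i\big(\nabla f_i(\bar x_r)-G_r^i\big),\qquad n_r=w_r-\sum_{i=1}^Nc_r^i\zeta_r^i,$$
and we write $n=(n_0,\dots,n_{R-1})\in\mathbb R^{dR}$.

Let $\mathcal F_r$ be the history just before $\mathcal S_r$ is drawn. Let $\chi_r$ be the indicator that round $r$ is unclipped and $\max_i\|G_r^i-\nabla f_i(\bar x_r)\|\le\tau/2$. This indicator is $\mathcal F_r$-measurable. Finally, set
$$Z_r=-\chi_r\langle\nabla_r,\,w_r+u_r\rangle .$$

### A.2 Auxiliary Lemmas

**Lemma 2.** *Let $\phi$ be $(L_0,L_1)$-smooth, let $L=L_0+L_1\|\nabla\phi(x)\|$, and suppose $L_1\|y-x\|\le\frac12$. Then*
$$\|\nabla\phi(y)-\nabla\phi(x)\|\le2L\|y-x\|,\qquad \phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+L\|y-x\|^2 .$$

*Proof.* Let $D$ be the maximum of $\|\nabla\phi(z)-\nabla\phi(x)\|$ over $z$ in the segment $[x,y]$. On this segment $\|\nabla^2\phi\|\le L+L_1D$, so $D\le L\|y-x\|+D/2$. This is the first claim. Integrating it along the segment gives the second. $\square$

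**Lemma 3** (Hoeffding's lemma and Theorem 4 in [7]). *Let $\lambda\in\mathbb R$.*

*(a) If $\mathbb EX=0$ and $|X|\le b$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2b^2/2}$.*

*(b) If $z_1,\dots,z_N\in[-b,b]$ have mean $\bar z$ and $\mathcal S\subset[N]$ is a uniformly random set of size $S$, then $\mathbb E\exp\big(\lambda\sum_{i\in\mathcal S}(z_i-\bar z)\big)\le e^{\lambda^2Sb^2/2}$.*

Replacing $\mathcal S$ by its complement only changes the sign of the sum in (b). So the factor $S$ in the bound can be replaced by $\min\{S,N-S\}\le2S^2\nu$, which gives
$$\mathbb E\exp\Big(\lambda\Big(\frac1S\sum_{i\in\mathcal S}z_i-\bar z\Big)\Big)\le e^{\lambda^2b^2\nu}.\tag{4}$$

**Lemma 4** (Theorem 3.5 in [10], Euclidean case). *Let $X_1,\dots,X_T$ be martingale differences in a Euclidean space, with $\|X_t\|\le\beta_t$ almost surely for constants $\beta_t$. With probability at least $1-\delta$,*
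$$\Big\|\sum_tX_t\Big\|^2\le2\log(2/\delta)\sum_t\beta_t^2 .$$

### A.3 Proof of Lemma 1

We induct on the pairs $(r,k)$ in chronological order. Suppose that all earlier local steps have length at most $2\gamma$, which is vacuous at $(0,0)$. Then each local iterate computed so far lies within $2I\gamma=2h\tau$ of the start of its round, and $s_q\le2\tau$ for $q<r$.

Consider any stochastic gradient $\nabla F_j(y;\xi)$ that is drawn at the current step or is part of $G_r^j$. On $\mathcal E$, the point $y$ is a local iterate of one of the rounds $r-K,\dots,r$. This includes the initial gradients, which are taken at $\bar x_0$ and remain in use only while $r<K$. By (C2),
$$\|y-\bar x_r\|\le2h\tau+h\sum_{p=1}^Ks_{r-p}\le2(K+1)h\tau\le\frac{\tau}{45\Gamma}.\tag{5}$$
Since $\Gamma\ge4L_1\tau$, Lemma 2 applies at this distance. Assumption 1 gives $L_0+L_1\|\nabla f_j(\bar x_r)\|\le\Gamma M_r/\tau$, and (C1) gives $\sigma\le M_r/72$. Hence
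$$\|\nabla F_j(y;\xi)-\nabla f_j(\bar x_r)\|\le\sigma+\frac{2M_r}{45}\le\frac{M_r}{16}.$$

Averaging gives the first bound in (3), and also $\|G_r-\nabla_r\|\le M_r/16$. The second bound follows from
$$g_{r,k}^i-\nabla_r=\big(\nabla F_i(x_{r,k}^i;\xi_{r,k}^i)-\nabla f_i(\bar x_r)\big)-\big(G_r^i-\nabla f_i(\bar x_r)\big)+(G_r-\nabla_r).$$

If the round is clipped, then $\tau<\|G_r\|\le a_r+M_r/16$. So $M_r\le\frac{16}{15}a_r$, and the step has length at most $\gamma$ by definition.

If it is unclipped, then $a_r\le\tau+M_r/16$. So $M_r\le\frac{16}{15}\tau$, and the step has length $\eta\|g_{r,k}^i\|\le\frac{19}{16}\eta M_r\le2\gamma$. This closes the induction. $\square$

### A.4 Proof of the Descent Inequality

**Lemma 5.** *On $\mathcal E$,*
$$\frac78P\le\frac\Delta h+\sum_rZ_r+4L_0h\|n\|^2+\frac{R\epsilon^2}{45}+\frac\epsilon4\sum_ra_r .$$

*Proof.* Lemma 1 gives $s_r\le2\tau$. Thus $L_1hs_r\le\Gamma h/2\le\frac12$ by (C2), and $L_1hs_r^2\le\Gamma h\tau\le\epsilon/32$ by (C3). Lemma 2 now yields
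$$f(\bar x_{r+1})\le f(\bar x_r)-h\langle\nabla_r,v_r\rangle+(L_0+L_1a_r)h^2s_r^2.$$
Summing over $r$ and dividing by $h$, we obtain
$$\sum_r\langle\nabla_r,v_r\rangle\le\frac\Delta h+L_0h\sum_rs_r^2+\frac\epsilon{32}\sum_ra_r.\tag{6}$$
We claim that every round satisfies
$$\langle\nabla_r,v_r\rangle\ge\frac9{10}a_rm_r-\frac\epsilon8a_r-Z_r,\tag{7}$$
$$s_r\le m_r+\|n_r\|+\epsilon+\frac1{20K}\sum_{p=1}^Ks_{r-p}.\tag{8}$$

**Clipped rounds.** Here $Z_r=0$ and $v_r=\frac\tau{SI}\sum_{i,k}g_{r,k}^i/\|g_{r,k}^i\|$. So $s_r\le\tau=m_r$, and (8) holds.

By Lemma 1, $a_r>0$ and each $g=g_{r,k}^i$ satisfies $\|g-\nabla_r\|\le a_r/5$. Hence $\langle\nabla_r,g\rangle>0$, and $\nabla_r$ lies within $a_r/5$ of the line spanned by $g$. By Pythagoras, $\langle\nabla_r,g/\|g\|\rangle\ge\sqrt{24/25}\,a_r$, which gives (7).

**Unclipped rounds.** Here $v_r=\frac1{SI}\sum_{i,k}g_{r,k}^i$, that is,
$$v_r=\nabla_r+b_r+w_r+u_r,\qquad b_r=\frac1{SI}\sum_{i,k}\big(\nabla f_i(x_{r,k}^i)-\nabla f_i(\bar x_r)\big).$$
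Lemma 1 gives $\chi_r=1$ and $a_r\le\frac{16}{15}\tau$, so $L_0+L_1\|\nabla f_i(\bar x_r)\|\le\Gamma$ for all $i$. By Lemma 2 and (C3), $\|b_r\|\le2\Gamma\cdot2h\tau\le\epsilon/8$. Taking the inner product with $\nabla_r$ proves (7).

For (8), write
$$w_r+u_r=n_r+\sum_{i=1}^Nc_r^i\big(\nabla f_i(\bar x_r)-(G_r^i-\zeta_r^i)\big).$$
Each $G_r^i-\zeta_r^i$ is an average of exact gradients $\nabla f_i(y)$ at points satisfying (5). By Lemma 2, the first inequality in (5), (C2), and (C3), the last sum has norm at most
$$2\cdot2\Gamma\Big(2h\tau+h\sum_{p=1}^Ks_{r-p}\Big)\le\frac\epsilon4+\frac1{20K}\sum_{p=1}^Ks_{r-p}.$$
Together with $\|b_r\|\le\epsilon/8$, this proves (8).

**Summation.** View $s=(s_r)$ and $m=(m_r)$ as vectors in $\mathbb R^R$. Each shifted vector $(s_{r-p})_r$ has norm at most $\|s\|$, so (8) implies
$$\tfrac{19}{20}\|s\|\le\|m\|+\|n\|+\epsilon\sqrt R .$$
By Lemma 1, $m_r\le\frac{16}{15}a_r$ in every round, so $\|m\|^2\le\frac{16}{15}P$. Since $3\cdot(\frac{20}{19})^2\cdot\frac{16}{15}\le4$, squaring gives
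$$\sum_rs_r^2\le4\big(P+\|n\|^2+R\epsilon^2\big).$$
Insert this and (7) into (6), and use $4L_0h\le\frac1{45}$ from (C2). The lemma follows because $\frac9{10}-\frac1{45}\ge\frac78$ and $\frac18+\frac1{32}\le\frac14$. $\square$

### A.5 Proof of Theorem 2

It remains to bound the two error terms in Lemma 5.

**Lemma 6.** *Each of the following events has probability at most $\delta$:*
$$\text{(a)}\quad\Big\{\sum_rZ_r>\frac P{12}+\frac{R\epsilon^2}8\Big\},\qquad\qquad\text{(b)}\quad\mathcal E\cap\Big\{L_0h\|n\|^2>\frac{R\epsilon^2}{20}\Big\}.$$

*Proof.* (a) This part does not condition on $\mathcal E$. Fix a history $\mathcal F_r$ with $\chi_r=1$.

Given also $\mathcal S_r$, the vector $u_r$ is fixed, and $\langle\nabla_r,w_r\rangle$ is a sum of $SI$ martingale differences bounded by $a_r\sigma/(SI)$. We apply Lemma 3(a) to each in turn. We then average over $\mathcal S_r$ using (4), with $z_i=\langle\nabla_r,G_r^i-\nabla f_i(\bar x_r)\rangle$ and $b=a_r\tau/2$. This gives
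$$\mathbb E[e^{\lambda Z_r}\mid\mathcal F_r]\le\exp\Big(\lambda^2\chi_ra_r^2\Big(\frac{\sigma^2}{2SI}+\frac{\nu\tau^2}4\Big)\Big)\le\exp\Big(\frac{\lambda^2V}2\chi_ra_r^2\Big),$$
which also holds trivially when $\chi_r=0$.

Therefore $\exp\big(\lambda\sum_rZ_r-\frac{\lambda^2V}2\sum_r\chi_ra_r^2\big)$ has expectation at most $1$. Also $\sum_r\chi_ra_r^2\le P$. For any fixed $\lambda>0$, Markov's inequality shows that with probability at least $1-\delta$,
$$\sum_rZ_r\le\frac{\lambda V}2P+\frac\ell\lambda .$$
Take $\lambda=8\ell/(R\epsilon^2)$. Then $\lambda V\le\frac16$ by (C5), which proves (a).

(b) Condition on a sequence $(\mathcal S_0,\dots,\mathcal S_{R-1})$ for which $\mathcal E$ holds. Let $e_1,e_2,\dots$ be the noises of all oracle calls in chronological order, including the $N$ initial calls. The data samples are independent of the client sets, so the $e_t$ remain martingale differences of norm at most $\sigma$.

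By definition, $n_r=\sum_t\alpha_{r,t}e_t$ with scalar coefficients that depend only on the client sets. Thus
$$n=\sum_tX_t,\qquad X_t=(\alpha_{0,t}e_t,\dots,\alpha_{R-1,t}e_t)\in\mathbb R^{dR}.$$
The $X_t$ are martingale differences with $\|X_t\|^2\le\sigma^2\sum_r\alpha_{r,t}^2$.

For fixed $r$, the averages $w_r,\zeta_r^1,\dots,\zeta_r^N$ involve disjoint sets of calls. If $r\ge K$, every client has already been sampled, so
$$\sum_t\alpha_{r,t}^2=\frac1{SI}+\frac\nu I\le\frac2{SI}.$$
If $r<K$, this sum is at most $\frac1{SI}+\nu$. By Lemma 4 and $\log(2/\delta)\le2\ell$, with conditional probability at least $1-\delta$,
$$L_0h\|n\|^2\le4L_0h\,\ell\sigma^2\Big(\frac{2R}{SI}+K\nu\Big)\le\frac{R\epsilon^2}{27}+\frac4{90}V\ell\le\frac{R\epsilon^2}{20}.$$
The second inequality uses (C4), (C2), and $\sigma^2\nu\le\tau^2\nu\le V$. The third uses (C5). Averaging over the client sets proves (b). $\square$

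*Proof of Theorem 2.* By (2) and Lemma 6, with probability at least $1-3\delta$ the event $\mathcal E$ holds and neither event of Lemma 6 occurs. In that case Lemma 5 and $\Delta/h\le R\epsilon^2/8$ give
$$\Big(\frac78-\frac1{12}\Big)P\le\Big(\frac18+\frac18+\frac15+\frac1{45}\Big)R\epsilon^2+\frac\epsilon4\sum_ra_r .$$
The first bracket is at least $\frac34$ and the second is at most $\frac12$, so
$$3P\le2R\epsilon^2+\epsilon\sum_ra_r.$$

On the other hand, $a_rm_r\ge2\epsilon a_r-\epsilon^2$ in every round. For unclipped rounds this is $(a_r-\epsilon)^2\ge0$, and for clipped rounds it follows from $\tau\ge2\epsilon$. Hence
$$6\epsilon\sum_ra_r-3R\epsilon^2\le2R\epsilon^2+\epsilon\sum_ra_r,$$
which says that $\frac1R\sum_ra_r\le\epsilon$. $\square$

### A.6 Proof of Theorem 1

We check that the hypotheses of Theorem 1 imply (C1)–(C5). The choices of $\gamma$ and $\epsilon$ give $\tau\ge72\sigma+16\epsilon$, so (C1) holds.

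Since $A,B\ge1$, we have $\Gamma\le\Gamma_1$. Also $\tau\le74\sigma+\frac{AL_0}{BL_1\rho}$. The first three entries of (1) therefore give (C2), (C3), and (C4).

Since $\Gamma_2\ge12\nu\tau^2$, the last two entries give
$$hV\ell=\frac{\eta\sigma^2\ell}S+h\nu\tau^2\ell\le\frac\Delta{12}+\frac\Delta{12}.$$
Thus $48V\ell\le8\Delta/h\le R\epsilon^2$, which is (C5).

Theorem 2 now bounds the average gradient norm by $\epsilon\le35\epsilon$, with probability at least $1-3\delta\ge1-15\delta$. $\square$
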